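\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The maximal output of a multi-stage bottleneck system with time-varying transfer rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Katriel \cite{katriel} gave an elementary proof that varying the inflow to a one-stage bottleneck system, with its average fixed, cannot raise the average output. We consider $n$ stages in series, with an entrance throttled by their total occupancy, and allow all $n+1$ rates to vary with prescribed positive averages. We obtain an exact formula for the largest average output, over periodic and non-periodic rates. For $n\geq 2$ constant rates are never optimal. The optimal periodic schedule, unique up to reparametrization of time, activates one transfer at a time in cyclic order. The proof is elementary, and extends to non-decreasing Lipschitz kinetics.
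\end{abstract}

\section{Introduction}

When a process can be run with time-varying parameters, one would like to know whether this is better than running it with their averages, and if so by how much. The first question can often be answered by a small perturbation. The second requires a bound valid for every schedule, together with a schedule which attains it.

For the bottleneck system
\begin{equation}\label{one}
x'(t)=\sigma(t)(1-x(t))-\lambda x(t),
\end{equation}
introduced by Sadeghi et al.\ \cite{sadeghi}, there is nothing to gain: among inflow rates $\sigma(t)$ with a given average, the constant one maximizes the average of the output $\lambda x$. Katriel \cite{katriel} derived this from a quadratic identity, and extended it to non-periodic inflow. The conclusion survives if the exit rate also varies periodically \cite{radhawi}.

Suppose now that the material passes through $n$ stages, with occupancies $x_1,\dots,x_n$, and enters at a rate proportional to the vacancy $x_0=1-x_1-\dots-x_n$. Then
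\begin{equation}\label{de}
x_i'(t)=\lambda_{i-1}(t)x_{i-1}(t)-\lambda_i(t)x_i(t),\qquad i=0,\dots,n,
\end{equation}
with indices taken modulo $n+1$. Solutions will always satisfy $x_i\geq0$ and $\sum_i x_i=1$. We call the transfer from $i$ to $i+1$ \emph{gate} $i$. Gate $0$ is the entrance, the output rate is $\lambda_nx_n$, and (\ref{one}) is the case $n=1$, $\lambda_0=\sigma$, $\lambda_1=\lambda$. The same equations describe a production line which holds one job at a time, or an enzyme which goes round a cycle of irreversible steps.

Let the rates $\lambda_i\geq 0$ be $T$-periodic and locally integrable, with averages
\begin{equation}\label{av}
\bar\lambda_i=\frac1T\int_0^T\lambda_i(t)dt>0.
\end{equation}
The period map of (\ref{de}) is a stochastic matrix in which the transitions $i\to i$ and $i\to i+1$ have positive probability, so it is primitive. Hence all solutions converge to a unique $T$-periodic solution $x(t)$, whose components are positive (see also \cite{master}). We wish to maximize its average output
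$$w[\lambda]=\frac1T\int_0^T\lambda_n(t)x_n(t)dt$$
for given $\bar\lambda=(\bar\lambda_0,\dots,\bar\lambda_n)$. Constant rates give $1/w[\bar\lambda]=\sum_i1/\bar\lambda_i$.

A competing schedule, which we call the \emph{sweep} of period $\theta$, divides the period into $n+1$ equal parts, numbered $0,\dots,n$. During part $i$ only gate $i$ is open, and its rate is $(n+1)\bar\lambda_i$. Put
\begin{equation}\label{C}
C(\theta)=\theta+\sum_{i=0}^n\frac{\theta}{e^{\bar\lambda_i\theta}-1},\qquad C(0)=\sum_{i=0}^n\frac1{\bar\lambda_i},
\end{equation}
\begin{equation}\label{pq}
p=\frac{\theta}{C(\theta)},\qquad q_i=\frac{p}{e^{\bar\lambda_i\theta}-1}.
\end{equation}
Then $p+\sum_iq_i=1$ and $(q_i+p)e^{-\bar\lambda_i\theta}=q_i$. Writing $e_0,\dots,e_n$ for the unit vectors, we see that gate $i$ carries the state $q+pe_i$ to $q+pe_{i+1}$. Thus a packet of size $p$ goes once round the system in each period, and the average output is $1/C(\theta)$. We will prove that no schedule does better than
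\begin{equation}\label{W}
W(\bar\lambda)=\frac{1}{\min_{\theta\geq0}C(\theta)}.
\end{equation}

Work on higher-dimensional versions of (\ref{one}) has concentrated on the sign of the gain. For the ribosome flow model, in which each site has a capacity of its own, Massas and Margaliot \cite{massas} proved that periodic rates never help, completing the results of \cite{ofir}. Zhou \cite{zhou} showed that they can help when the hindrance is nonlinear. Katz et al.\ \cite{katz} showed, for a class of systems which includes irreducible master equations, that the gain vanishes to first order in the amplitude of the forcing. Both \cite{katz} and \cite{massas} remark that the corresponding optimal control problem has been solved only in special cases, such as scalar systems.

Neither the possibility of a gain nor the idea of a sweep is new. Heyman \cite{heyman} found that non-stationary arrivals can reduce the losses of a queue with deterministic service. Sequential activation is known in the optimal start-up of metabolic pathways \cite{klipp,oyarzun}, periodic waves of enzyme activity are studied perturbatively in \cite{lieb}, and rates travelling round a ring drive the clocks of \cite{barato}. Our contribution is the global bound which shows that a sweep is exactly optimal, for every $n\geq2$ and all average rates.

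Section \ref{periodic} proves this bound for periodic rates and treats the case of equality. The method is to remove closed cycles from a trajectory, smallest first. For a scalar signal this is the rainflow counting used in fatigue analysis \cite{endo,rychlik}. We show that it can be done for (\ref{de}) without increasing the effort needed at any gate. Section \ref{gain} finds the largest factor by which constant rates can be beaten. Sections \ref{general} and \ref{nonlinear} deal with non-periodic rates and nonlinear kinetics.

\section{Periodic rates}
\label{periodic}

The function
$$b(z)=\frac{z}{e^z-1}=\frac z2\coth\frac z2-\frac z2$$
is strictly convex, since $(y\coth y)''=2(y\coth y-1)/\sinh^2y>0$. It is decreasing, with $b(0)=1$ and $b'(0)=-\frac12$. Therefore $C(\theta)=\theta+\sum_ib(\bar\lambda_i\theta)/\bar\lambda_i$ is strictly convex, tends to infinity, and satisfies
$$C'(0)=\frac{1-n}{2}.$$
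It has a unique minimizer $\theta^*$ on $[0,\infty)$, with $\theta^*=0$ for $n=1$ and $\theta^*>0$ for $n\geq2$.

\begin{theorem}\label{main}
Let $\lambda_0,\dots,\lambda_n$ be non-negative, locally integrable and $T$-periodic, with averages (\ref{av}), and let $\theta_T=\min(T,\theta^*)$. Then
\begin{equation}\label{bound}
w[\lambda]\leq\frac1{C(\theta_T)}.
\end{equation}
In particular the maximum of $w[\lambda]$ over all periods is $W(\bar\lambda)$. It is attained by constant rates if $n=1$, and by the sweep of period $\theta^*$ if $n\geq2$.

For $n\geq2$, let $p,q$ be given by (\ref{pq}) with $\theta=\theta_T$. Equality holds in (\ref{bound}) only if $x(t)$ goes round the closed polygon with vertices $q+pe_0,\dots,q+pe_n$, and $\lambda_i(t)=0$ for almost every $t$ at which $x(t)$ is not on the open edge from $q+pe_i$ to $q+pe_{i+1}$.
\end{theorem}

The theorem also solves the problem with a prescribed period $T\leq\theta^*$, for which the sweep of period $T$ attains (\ref{bound}).

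We deduce Theorem \ref{main} from an inequality which uses only conservation of mass. Let
$$S=\Big\{(p,q)\in\mathbb R\times\mathbb R^{n+1}:\ p\geq0,\ q_i>0,\ p+\sum_iq_i=1\Big\}.$$
A point of $S$ represents a packet of size $p$ circulating over a background $q$, or a steady state if $p=0$. Material then leaves compartment $i$ at levels spread uniformly over $[q_i,q_i+p]$. The lemma says that in any periodic motion it leaves at levels which, in distribution, are no higher than in some mixture of these special motions.

\begin{lemma}\label{key}
Let $u_0,\dots,u_n$ be non-negative, locally integrable and $T$-periodic. Let $x$ be a $T$-periodic solution of $x_i'=u_{i-1}-u_i$ with positive components whose sum is $1$. Suppose that the common value $P$ of the integrals $\int_0^Tu_i\,dt$ is positive. Then there is a probability measure $\nu$, supported on a compact subset of $S\cap\{p\leq P\}$, such that
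\begin{equation}\label{dom}
\frac1P\int_0^T\psi(x_i(t))u_i(t)dt\geq\int_S\int_0^1\psi(q_i+sp)\,ds\,d\nu(p,q)
\end{equation}
for every $i$ and every continuous non-increasing function $\psi$ on $(0,1]$.
\end{lemma}

Assume the lemma for the moment. Write $w=w[\lambda]$, and take $u_i=\lambda_ix_i$, $P=wT$ and $\psi(y)=1/y$. The left-hand side of (\ref{dom}) is then $\bar\lambda_i/w$. If $(\hat p,\hat q)\in S$ is the mean of $\nu$, Jensen's inequality gives
\begin{equation}\label{jensen}
\frac{\bar\lambda_i}{w}\geq\int_S\int_0^1\frac{ds}{q_i+sp}\,d\nu\geq\int_0^1\frac{ds}{\hat q_i+s\hat p}.
\end{equation}
Set $\theta=\hat p/w$, which lies in $[0,T]$. The last integral equals $\hat p^{-1}\ln(1+\hat p/\hat q_i)$ if $\hat p>0$, and $1/\hat q_i$ if $\hat p=0$. In both cases, solving (\ref{jensen}) for $\hat q_i$ gives $\hat q_i\geq w\,b(\bar\lambda_i\theta)/\bar\lambda_i$. Consequently
\begin{equation}\label{sum}
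1=\hat p+\sum_i\hat q_i\geq wC(\theta)\geq wC(\theta_T),
\end{equation}
which is (\ref{bound}).

Now suppose that $n\geq2$ and that equality holds in (\ref{bound}). Then it holds throughout (\ref{jensen}) and (\ref{sum}), so $\theta=\theta_T>0$ and $(\hat p,\hat q)$ is the point $(p,q)$ of the theorem. The inner integral in (\ref{jensen}) is a strictly convex function of the pair $(p,q_i)$, so $\nu$ is concentrated at this point.

For $g\in C^1[0,1]$ and small $\epsilon>0$, both functions $1/y\pm\epsilon g(y)$ are decreasing on $(0,1]$. Applying (\ref{dom}) to them, and using the equality for $1/y$, we get
$$\frac1P\int_0^Tg(x_i)u_i\,dt=\int_0^1g(q_i+sp)ds.$$
Thus $x_i$ is uniformly distributed on $[q_i,q_i+p]$ with respect to the measure $u_i\,dt/P$. In particular $u_i=0$ almost everywhere on the set where $x_i<q_i$, so the periodic function $\max(q_i-x_i,0)$ is non-increasing. It is therefore constant, and it vanishes somewhere, so $x_i(t)\geq q_i$ for all $i$ and $t$. It follows that
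\begin{equation}\label{edge}
x_i+x_{i+1}\leq q_i+q_{i+1}+p,
\end{equation}
with equality only on the closed edge from $q+pe_i$ to $q+pe_{i+1}$.

As in \cite{katriel}, we multiply the equation for $x_{i+1}$ by $x_{i+1}$ and integrate over a period. This gives $\int_0^Tu_ix_{i+1}dt=\int_0^Tu_{i+1}x_{i+1}dt$, and hence
$$\frac1P\int_0^T(x_i+x_{i+1})u_i\,dt=\Big(q_i+\frac p2\Big)+\Big(q_{i+1}+\frac p2\Big).$$
Comparison with (\ref{edge}) shows that $u_i$, and with it $\lambda_i$, vanishes at almost all times at which $x$ is off this edge. The endpoints may be excluded too, since the uniform distribution has no atoms. So $x$ meets the polygon and has zero velocity outside it, which means that it stays on it. For $n\geq2$ the open edges are disjoint, so one gate acts at a time and each edge is traversed forwards. This proves Theorem \ref{main}.

\medskip

To prove Lemma \ref{key} we begin with a discrete version. Put $N=n+1$. Suppose that the gates act in turn: at step $j\in\mathbb Z$, gate $i\equiv j\pmod N$ moves an amount $d_j\geq 0$ and leaves an amount $r_j$ behind. Just before this step, compartment $i$ holds $r_j+d_j$. The other $n$ compartments hold $r_{j-1},\dots,r_{j-n}$, since they have received nothing since their own gates last acted. The total mass is $1$, so
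\begin{equation}\label{d}
d_j=1-(r_{j-n}+\dots+r_j).
\end{equation}
Call a sequence $r$ of positive numbers a \emph{$k$-round sequence} if it has period $kN$ and all the numbers (\ref{d}) are non-negative. For a function $\Psi$ on $(0,1]$, define
$$E_i(r)=\sum_{j\equiv i\ ({\rm mod}\ N)}\big[\Psi(r_j+d_j)-\Psi(r_j)\big],$$
where the sum is over one period and has $k$ terms.

\begin{lemma}\label{discrete}
For every $k$-round sequence $r$ there are points $(p^l,q^l)\in S$, $1\leq l\leq k$, with each $q_i^l$ a term of $r$, such that
\begin{equation}\label{disc}
E_i(r)\geq\sum_{l=1}^k\big[\Psi(q_i^l+p^l)-\Psi(q_i^l)\big]
\end{equation}
for every $i$ and every concave $\Psi$.
\end{lemma}

We use induction on $k$. For $k=1$ all the $d_j$ are equal, and we take $p^1=d_0$, $q_i^1=r_i$. For $k\geq2$, choose a block of $N$ consecutive terms with the largest sum. A shift of the indices only relabels the gates cyclically, so we may assume that this block is $r_0,\dots,r_n$. Set
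$$q_i=r_i\quad(0\leq i\leq n),\qquad p=d_n=\min_jd_j,$$
so that $(p,q)\in S$. For $0\leq i\leq n$, (\ref{d}) and the minimality of $p$ give
$$\alpha_i:=\sum_{h=i+1}^n(r_h-r_{h-N})=d_i-p\geq0,$$
$$\beta_i:=\sum_{h=0}^{i-1}(r_h-r_{h+N})=d_{n+i}-p\geq0.$$
With $y_i=q_i+p$ we have
\begin{equation}\label{levels}
r_i+d_i=y_i+\alpha_i,\qquad r_{N+i}+d_{N+i}=r_i+d_{n+i}=y_i+\beta_i.
\end{equation}

Now delete the block. That is, let $\tilde r$ be the sequence of period $(k-1)N$ which agrees with $r$ for $N\leq j<kN$. Then $\tilde r_h=r_{h-N}$ for $0\leq h\leq n$, so that
$$\tilde d_{N+i}=d_{N+i}+\alpha_i\quad(0\leq i\leq n),\qquad\tilde d_j=d_j\quad(2N\leq j<kN).$$
Hence $\tilde r$ is a $(k-1)$-round sequence. Only the indices $i$ and $N+i$ contribute to $E_i(r)-E_i(\tilde r)$, and (\ref{levels}) yields the identity
\begin{multline*}
E_i(r)-E_i(\tilde r)-\big[\Psi(q_i+p)-\Psi(q_i)\big]\\
=\Psi(y_i+\alpha_i)+\Psi(y_i+\beta_i)-\Psi(y_i)-\Psi(y_i+\alpha_i+\beta_i).
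\end{multline*}
The right-hand side is non-negative, because $\Psi$ is concave and $\alpha_i,\beta_i\geq0$. The choice of block did not depend on $i$ or $\Psi$, so the induction hypothesis for $\tilde r$ completes the proof of Lemma \ref{discrete}.

\medskip

We return to Lemma \ref{key}. Let $t_l=lT/k$, and define
$$d_{lN+i}=\int_{t_l}^{t_{l+1}}u_i(t)dt,\qquad l\in\mathbb Z,\quad 0\leq i\leq n.$$
Performing the transfers $d_{lN},\dots,d_{lN+n}$ one after another takes $x(t_l)$ to $x(t_{l+1})$. The amounts $r_j$ left behind therefore have period $kN$ and satisfy (\ref{d}).

Let $\epsilon_k=\max_jd_j$, which tends to $0$ as $k\to\infty$. For $j=lN+i$, every point of $[r_j,r_j+d_j]$ is within $\epsilon_k$ of $x_i(t_l)$, and so is $x_i(t)$ for $t\in[t_l,t_{l+1}]$. Thus, for large $k$, $r$ is a $k$-round sequence whose terms are at least $\delta=\frac12\min_{i,t}x_i(t)$. Take $\Psi$ to be a primitive of $\psi$, so that $\Psi$ is concave. Since $\psi$ is uniformly continuous on $[\delta,1]$,
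\begin{equation}\label{riemann}
E_i(r)\to\int_0^T\psi(x_i)u_i\,dt\qquad\mbox{as }k\to\infty.
\end{equation}

Let $(p^l,q^l)$ be the points given by Lemma \ref{discrete}. Applying (\ref{disc}) to the two functions $y\mapsto\pm y$ shows that $\sum_lp^l=P$. Let $\nu_k$ be the probability measure which assigns weight $p^l/P$ to $(p^l,q^l)$. Then (\ref{disc}) reads
$$\frac1PE_i(r)\geq\int_S\int_0^1\psi(q_i+sp)\,ds\,d\nu_k.$$
The measures $\nu_k$ do not depend on $i$ or $\psi$, and are supported on the compact part of $S$ where $p\leq P$ and all $q_i\geq\delta$. Taking a weakly convergent subsequence and using (\ref{riemann}), we obtain (\ref{dom}).

\section{Size of the gain}
\label{gain}

\begin{theorem}\label{ratio}
For $n\geq2$ and all positive $\bar\lambda_0,\dots,\bar\lambda_n$,
$$1<\frac{W(\bar\lambda)}{w[\bar\lambda]}\leq G_n:=\max_{z>0}\left(\frac{z}{n+1}+\frac{z}{e^z-1}\right)^{-1},$$
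with equality on the right when the $\bar\lambda_i$ are all equal. As $n\to\infty$, $G_n\sim n/\ln n$.
\end{theorem}

For example $G_2\approx1.093$, $G_3\approx1.243$ and $G_9\approx2.193$.

The first inequality holds because $C'(0)<0$. For the second, apply Jensen's inequality to $b$, with weights $1/(\bar\lambda_iC(0))$. This gives
$$\frac{C(\theta)}{C(0)}\geq\frac zN+b(z),\qquad z=\frac{N\theta}{C(0)},$$
with equality for equal averages. Finally, $N/G_n$ is the minimum of $z+Nb(z)$. It is at least $\ln N$, since $Nb(z)\geq Nb(\ln N)>\ln N$ for $z\leq\ln N$. The choice $z=\ln(N\ln N)$ shows that it is at most $\ln N+\ln\ln N+1+o(1)$. This proves the theorem.

The supremum $W(\bar\lambda)$ is unchanged if the exit rate must be constant, as it is in (\ref{one}). To see this for $n\geq2$, keep $\lambda_n=\bar\lambda_n$, and open gates $0,\dots,n-1$ one after another during the first $\epsilon$ time units of each period $\theta^*$, with integrated rates $\bar\lambda_i\theta^*$. As $\epsilon\to0$ the period map converges to that of the sweep, and so does its unique fixed point. Hence $x_n(\epsilon)\to q_n+p$, and the output per period tends to $(q_n+p)(1-e^{-\bar\lambda_n\theta^*})=p$. If two or more rates must be constant, our upper bound still applies, but we do not claim that it is sharp.

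One may also impose peak constraints $\lambda_i(t)\leq L_i$. For $n\geq2$, periodic rates then attain $W(\bar\lambda)$ if and only if $\sum_i\bar\lambda_i/L_i\leq1$. Indeed, gate $i$ must be open for at least a fraction $\bar\lambda_i/L_i$ of the time, and by Theorem \ref{main} optimal rates open one gate at a time. Conversely, if the condition holds, the gates can be opened in turn at the rates $L_i$ for these fractions of the period $\theta^*$.

\section{Extension to non-periodic rates}
\label{general}

For non-negative locally integrable rates we follow \cite{katriel} and define
\begin{equation}\label{limsup}
\bar\lambda_i=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\lambda_i\,dt,\qquad
w[\lambda]=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau u_n\,dt,
\end{equation}
where $u_i=\lambda_ix_i$ is the flux through gate $i$ along a solution of (\ref{de}).

\begin{theorem}\label{nonper}
Let $a_0,\dots,a_n>0$. If $\int_0^\tau\lambda_i\,dt\leq a_i\tau$ for all $i$, then every solution of (\ref{de}) satisfies
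\begin{equation}\label{finite}
\int_0^\tau u_n\,dt\leq\tau W(a)+1.
\end{equation}
If the averages $\bar\lambda_i$ in (\ref{limsup}) are positive and finite, then $w[\lambda]\leq W(\bar\lambda)$.
\end{theorem}

The reduction to the periodic case rests on the following estimate, which also shows that $w[\lambda]$ is independent of the initial state.

\begin{lemma}\label{initial}
For two solutions $x,\tilde x$ with the same rates, and any $\tau>0$,
$$\Big|\int_0^\tau(u_n-\tilde u_n)dt\Big|\leq1.$$
\end{lemma}

To obtain Theorem \ref{nonper}, extend the rates on $[0,\tau]$ periodically. By (\ref{C}), $W$ is non-decreasing in each argument. If all the rates have positive integrals, Theorem \ref{main} therefore bounds the output of the periodic solution over one period by $\tau W(a)$. If $\lambda_i$ has integral zero, then $e_i$ is a constant solution with no output. In either case Lemma \ref{initial} gives (\ref{finite}). For $\epsilon>0$ and large $\tau$ we may take $a=(1+\epsilon)\bar\lambda$, and rescaling $\theta$ in (\ref{C}) shows that $W(a)=(1+\epsilon)W(\bar\lambda)$. The second assertion follows.

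To prove Lemma \ref{initial}, put
$$D_i(t)=\int_0^t(u_i-\tilde u_i)ds+\sum_{h=i+1}^n(x_h(0)-\tilde x_h(0)),\qquad0\leq i\leq n.$$
Then $|D_i(0)|\leq1$ and $x_i-\tilde x_i=D_{i-1}-D_i$, with indices modulo $N$. Hence
\begin{equation}\label{D}
D_i'=\lambda_i(t)(D_{i-1}-D_i).
\end{equation}
The fundamental matrix of this system is non-negative and has row sums $1$. Therefore $|D_n(\tau)|\leq\max_i|D_i(0)|\leq1$, as required.

\section{Extension to nonlinear kinetics}
\label{nonlinear}

Lemma \ref{key} makes no assumption on how the fluxes depend on the occupancies. We can therefore treat the system
\begin{equation}\label{nl}
x_i'=u_{i-1}-u_i,\qquad u_i=\lambda_i(t)f_i(x_i),
\end{equation}
where each $f_i:[0,1]\to[0,\infty)$ is Lipschitz and non-decreasing, with $f_i(0)=0$ and $f_i>0$ on $(0,1]$. For $(p,q)\in S$ define
$$c_i(p,q)=\int_0^1\frac{ds}{f_i(q_i+sp)},$$
and let $K\subset\mathbb R^{n+1}$ be the convex hull of the vectors $c(p,q)$.

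\begin{theorem}\label{kinetics}
For the system (\ref{nl}), the supremum of $w[\lambda]$ over non-negative locally integrable rates with given positive finite averages (\ref{limsup}) is
$$W_f(\bar\lambda)=\sup_{c\in K}\ \min_i\frac{\bar\lambda_i}{c_i}.$$
The supremum over periodic rates is the same. If all the functions $1/f_i$ are convex, it suffices to consider the vectors $c=c(p,q)$ with $(p,q)\in S$.
\end{theorem}

The last condition holds for Michaelis--Menten and Hill kinetics, $f_i(y)=y^h/(\kappa+y^h)$ with $h\geq1$, $\kappa>0$.

To prove the theorem, note first that Lemma \ref{initial} remains true: in (\ref{D}), $\lambda_i$ is multiplied by a difference quotient of $f_i$, which is bounded and non-negative.

Extend the rates on $[0,\tau]$ periodically. The simplex is invariant, so Brouwer's theorem gives a $\tau$-periodic solution. Let $P$ be its output per period. If $P>0$, no $x_i$ vanishes identically. Since $x_i'\geq-L\lambda_ix_i$, with $L$ a Lipschitz constant of $f_i$, periodicity implies that $x_i$ is everywhere positive. Lemma \ref{key}, with $\psi=1/f_i$, now gives
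$$\int_0^\tau\lambda_i\,dt\geq Pc_i,\qquad c=\int_Sc(p,q)\,d\nu.$$
Here $c\in K$, because $\nu$ has compact support. Thus for each $\epsilon>0$ we have $P\leq(1+\epsilon)\tau W_f(\bar\lambda)$ when $\tau$ is large, and Lemma \ref{initial} gives $w[\lambda]\leq W_f(\bar\lambda)$.

For the converse, let $c=\sum_{l=1}^m\rho_lc(p^l,q^l)$ be a convex combination, and put $v=\min_i\bar\lambda_i/c_i$. Divide a period $T$ into $m+1$ intervals. On interval $l\leq m$ we proceed as follows.
\begin{itemize}
\item If $p^l>0$, perform $\lfloor vT\rho_l/p^l\rfloor$ sweeps, in each of which gate $i$ has integrated rate $p^lc_i(p^l,q^l)$. This is exactly what is needed to lower $x_i$ from $q_i^l+p^l$ to $q_i^l$.
\item If $p^l=0$, use constant rates with integrals $vT\rho_l/f_i(q_i^l)$. For these rates $q^l$ is a steady state.
\end{itemize}
Starting from $q^l+p^le_0$, the output on this interval is at least $vT\rho_l-1$. By Lemma \ref{initial}, it is at least $vT\rho_l-2$ from any state. The integral of $\lambda_i$ over the first $m$ intervals is at most $vTc_i\leq\bar\lambda_iT$, and we use the last interval to make it equal to $\bar\lambda_iT$. The resulting periodic rates have $w[\lambda]\geq v-2m/T$, and $T$ is arbitrary.

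Finally, if each $1/f_i$ is convex then each $c_i$ is convex on $S$. Every point of $K$ is then componentwise at least some $c(p,q)$, which proves the last assertion.

\end{document}
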